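# Identifiable Tensors of Small Border Rank, with Applications to Consistency in Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor regression writes an array of coefficients as a sum of $R$ outer products. Its large sample theory rests on two conditions: the sum is unique, and the Fisher information is nonsingular. We show that an array can satisfy both and still be a limit of much shorter sums. An explicit 0–1 array of order $2m+1$ does so with rank $m^2$ and border rank at most $4m$. At order three, the border rank can fall short of the rank by a fixed fraction. Consequently, the unconstrained maximum likelihood estimate of the components can diverge or fail to exist with limiting probability arbitrarily close to one. This disproves the binary case of the consistency theorem of Zhou, Li and Zhu, as a statement about components. We also determine how much regularization restores consistency in normal, logistic and Poisson models with bounded nondegenerate covariates. A bound $M_n\to\infty$ on the components, together with a power penalty of weight $\rho_n=o(n)$, gives consistency at every identifiable array of a given order $D\ge3$ if and only if $\min(M_n,1/\rho_n)\le n^{o(1)}$.

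## 1 Introduction

Regression of a clinical outcome on an image requires one coefficient per voxel. Zhou, Li and Zhu (2012) reduce this number by writing the coefficient array as a sum of $R$ outer products, a CP decomposition. Their Theorem 1 asserts that the maximum likelihood estimate (MLE) of an identifiable decomposition is consistent up to permutation. It assumes a compact parameter space for normal and Poisson responses, and no such restriction for binary responses. Their Theorem 2 adds nonsingular information to obtain asymptotic normality. They select the rank by BIC and also propose penalized estimates.

Compactness matters because arrays of rank at most $r$ need not form a closed set (de Silva and Lim, 2008). The *border rank* of an array is the least $r$ for which it is a limit of arrays of rank at most $r$. In the familiar examples where border rank is below rank, the decomposition is far from unique. One might therefore expect identifiability, especially with nonsingular information, to exclude the problem.

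Three lines of work support this expectation under further restrictions. The first compares decompositions that are bounded or already close. Bhaskara, Charikar and Vijayaraghavan (2014) prove a robust version of Kruskal's (1977) uniqueness theorem for bounded factors, and Breiding and Vannieuwenhoven (2018) study a local condition number. The second shows that best approximations exist near suitable arrays of small rank (Evert and De Lathauwer, 2022). The third and closest is the theorem of Blomenhofer and Lovitz (2026) that border rank equals rank under Kruskal's condition. None of these decides whether uniqueness and nonsingular information suffice, and we know of no earlier counterexample.

This article makes two contributions. The first is algebraic. We construct uniquely decomposable arrays of growing order whose local condition number is at most $\sqrt2$ and whose border rank is at most $4\sqrt R$. We also construct three-way arrays with a gap proportional to $R$. The second is statistical. We show that the MLE and BIC fail at these arrays, and give a necessary and sufficient condition on the constraint and the penalty for consistency at all identifiable arrays.

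Section 2 sets up the model and gives a small example. Section 3 presents the constructions and their consequences, and Section 4 treats regularization. Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2 Model

### 2.1 Preliminaries

Arrays lie in $\mathbb R^{p_1\times\cdots\times p_D}$ with $D\ge3$, and $\|\cdot\|$ is the Frobenius norm. A parameter is a list $\theta=(A_1,\dots,A_R)$ of *components* $A_r=\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)}$, which may be zero. Working with components removes the scaling ambiguity. Put

$$B(\theta)=\sum_rA_r,\qquad \|\theta\|=\max_r\|A_r\|,\qquad d(\theta,\theta')=\min_{\sigma\in S_R}\max_r\|A_r-A'_{\sigma(r)}\|.$$

Let $B_0=B(\theta_0)$ have rank $R$. We use three properties.

- $B_0$ is *identifiable* if $B(\theta)=B_0$ implies $d(\theta,\theta_0)=0$.
- $B_0$ is *regular* if it is identifiable and the tangent spaces to the set of outer products at its $R$ components are linearly independent. Their sum then has dimension $p_e=R(\sum_dp_d-D+1)$.
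- $B_0$ is *$(r,\alpha)$-approximable*, where $\alpha>0$, if there is a constant $C$ such that for every $z\ge1$ some sum of $r$ outer products, each of norm at most $Cz$, lies within $Cz^{-\alpha}$ of $B_0$. Its border rank is then at most $r$.

The following facts are standard.

**Lemma 1.**

*(a) In a shortest decomposition of $B$, the products of the factors outside mode $d$ are linearly independent, and the mode-$d$ factors lie in the column space of the matricization $B_{(d)}$.*

*(b) Rank and the three properties above are preserved by invertible linear maps on the modes, by appending a mode of size one, and by padding modes with zeros.*

### 2.2 Regression Model and Estimators

The observations $(y_i,x_i)$, $i=1,\dots,n$, are i.i.d. from a normal (unit variance), logistic or Poisson model with canonical parameter $\langle B_0,X\rangle$. Up to a constant, the log-likelihood is

$$\ell_n(B)=\sum_i\{y_i\langle B,x_i\rangle-b(\langle B,x_i\rangle)\}.$$

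The design is *admissible* if $X$ is bounded and $E[(\mathrm{vec}\,X)(\mathrm{vec}\,X)^{\mathsf T}]$ is nonsingular. For such designs, regularity means global identifiability together with nonsingular Fisher information. All dimensions stay fixed as $n\to\infty$.

We study global maximizers, at the true rank $R$, of

$$\ell_n(B(\theta))-\rho_nP(\theta)\qquad\text{subject to }\|\theta\|\le M_n. \tag{1}$$

Here $P$ is the power penalty $\sum_{d,r,i}|\beta_{di}^{(r)}|^\lambda$ with $0<\lambda\le2$, minimized over the scalings of the factors. It includes the lasso and ridge penalties. By the arithmetic–geometric mean inequality,

$$P(\theta)=D\sum_r\|\mathrm{vec}\,A_r\|_\lambda^{\lambda/D}\asymp\|\theta\|^{\lambda/D}.$$

Write $L_n=\min(M_n,1/\rho_n)$. The MLE is the case $M_n=\infty$, $\rho_n=0$, for which $L_n=\infty$.

The estimator is *consistent* if, for each $\delta>0$, with probability tending to one a maximizer exists and all maximizers lie within $\delta$ of $\theta_0$. Its *escape probability* is

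$$\pi=\inf_{M<\infty}\ \liminf_{n\to\infty}\ \Pr\{\text{no maximizer of (1) has }\|\theta\|\le M\}.$$

If $\pi>0$, no choice among the maximizers is consistent.

*Remark 1:* Zhou, Li and Zhu normalize the first entries of the factors. Generic invertible maps on the modes place each of our examples in their normalized space. That space represents a dense set of parameters up to order, so the supremum of the likelihood is unchanged. Our negative results for the MLE thus hold in their parameterization.

### 2.3 A Motivating Example

Let $u=(1,2,3)^{\mathsf T}$, $v=(2,3,4)^{\mathsf T}$ and $\mathbf 1=(1,1,1)^{\mathsf T}$, and let $E_{ij}$ denote a matrix unit. Form a $4\times3\times5$ array by appending a zero row to each of the slices

$$E_{11},\quad E_{22},\quad E_{33},\quad \mathbf 1\mathbf 1^{\mathsf T},\quad uv^{\mathsf T}.$$

**Proposition 1.** *This array is identifiable of rank five. In each of the three models and for every admissible design, the MLE has $\pi>0$.*

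This already contradicts part (2) of Theorem 1 of Zhou, Li and Zhu. However, the example has singular information and border rank five. The next section shows that requiring nonsingular information does not help.

## 3 Theory

### 3.1 Identifiability and Border Rank

Identify $(a,b)\in\mathbb R^2$ with the polynomial $a+bs$. An array with $2m$ modes of size two and one mode of size $2m$ is then an $\mathbb R^{2m}$-valued polynomial that is affine in each of the variables $s_1,\dots,s_m,t_1,\dots,t_m$. Define

$$B_m=\sum_{i,j=1}^m s_it_j\,(e_i+e_{m+j}). \tag{2}$$

The $m^2$ summands are 0–1 outer products with disjoint supports.

**Theorem 1 (Square root border rank).** *For $m\ge2$, the array $B_m$ of order $2m+1$ is regular of rank $m^2$. Any tangent vectors $\dot A_{ij}$ at its components satisfy*

$$\Big\|\sum_{i,j}\dot A_{ij}\Big\|^2\ge\frac12\sum_{i,j}\|\dot A_{ij}\|^2. \tag{3}$$

*For every integer $\alpha\ge1$, it is $(2m(\alpha+1),\alpha)$-approximable. In particular, its border rank is at most $4m$.*

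Inequality (3) says that the local condition number is at most $\sqrt2$, whatever the value of $m$. The key to uniqueness is the following bound, which holds for rank but not for border rank.

**Lemma 2.** *If matrices $C_1,\dots,C_m$ satisfy the polynomial identity*

$$\sum_{j=1}^m t_jC_j=\sum_{r=1}^Ru_rv_r^{\mathsf T}\prod_{j=1}^m(a_{rj}+b_{rj}t_j),$$

*then $R\ge\sum_j\operatorname{rank}C_j$.*

By Lemma 2, the rank of $B_m$ stays $m^2$ when all the $s$-modes are merged, and also when all the $t$-modes are merged. Each merger determines one group of factors. No such mergers are available for three-dimensional images, which need a different construction.

**Theorem 2 (Three-way arrays).** *For all integers $m\ge2$ and $\alpha\ge1$, there is a regular three-way array of rank $R=55m(\alpha+1)+94$ that is $(R-m+1,\alpha)$-approximable.*

*Remark 2:* For $\alpha=1$, the rank is $110m+94$ and exceeds the border rank by at least $m-1$. Lemma 1 extends Theorem 2 to every order $D\ge3$. In both theorems the approximations are real, while the uniqueness proofs also cover complex decompositions.

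### 3.2 Asymptotics

When $R-1$ diverging components can imitate $B_0$, the remaining component is free to fit noise. This can raise the likelihood above its value at every bounded parameter.

**Theorem 3 (Inconsistency).** *Let $B_0$ be regular of rank $R$ and $(R-1,\alpha)$-approximable. Suppose $L_n\ge n^{1/\alpha}$, as holds for the MLE. In each of the three models:*

1. *If $p_e<\prod_dp_d$, then $\pi>0$ for every admissible design.*
2. *For every $\varepsilon>0$, the first two modes of $B_0$ can be padded with zeros so that $\pi\ge1-\varepsilon$ when $X$ has independent uniform $\pm1$ entries.*

*If the bound on $L_n$ holds along a subsequence, the conclusions hold along that subsequence.*

The theorem applies to the arrays of Theorem 2, and to $B_m$ for $m\ge5$ with $\alpha=1$.

*Remark 3:* The failure concerns the components. Any fitted array whose likelihood is at least that of $B_0$ lies within $O_P(n^{-1/2})$ of $B_0$, by (8) below. The compact cases of Theorem 1 of Zhou, Li and Zhu are unaffected. So is their Theorem 2, which assumes consistency.

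Rank selection also fails. Their criterion is

$$\mathrm{BIC}(r)=-2\sup_{\operatorname{rank}B\le r}\ell_n(B)+r\Big(\sum_dp_d-D+1\Big)\log n.$$

**Proposition 2.** *For every $B_0$ and every admissible design, the minimizer of BIC equals the border rank of $B_0$ with probability tending to one. At the regular array $B_m$ of rank $R=m^2$, it is therefore at most $4\sqrt R$ with probability tending to one.*

## 4 Regularized Estimation

A fixed compact parameter space requires knowing the size of the true components. It is natural to let the space grow with $n$, or to use a weak penalty instead. The next result determines how far either can be relaxed.

**Theorem 4 (Sharp condition for consistency).** *Fix $D\ge3$, $\lambda\in(0,2]$ and one of the three models. Let $M_n\to\infty$, with infinite values allowed, and $0\le\rho_n=o(n)$ be deterministic sequences. The estimator (1) is consistent for every identifiable array of order $D$, of any size, and every admissible design if and only if*

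$$\limsup_{n\to\infty}\frac{\log L_n}{\log n}\le0. \tag{4}$$

*If (4) fails, then for each $\varepsilon>0$ some regular array and admissible design give escape probability at least $1-\varepsilon$ along a subsequence.*

*Remark 4:* Without a penalty, $M_n=\exp\sqrt{\log n}$ always works, whereas every power $M_n=n^c$ with $c>0$ fails at some regular array. Without a constraint, $\rho_n=1/\log n$ always works, whereas every $\rho_n=n^{-c}$ fails at some regular array.

## 5 Discussion

Uniqueness compares exact decompositions, and Fisher information compares nearby ones. Neither controls decompositions that approach the true array from infinity. Theorem 1 shows that these can be far shorter than the true decomposition, and Theorem 4 gives the regularization needed to exclude them.

The examples are special arrays, and we make no claim of failure at a generic array. The results concern global maximizers, so they do not determine what block relaxation returns from a given starting point. Two questions remain open: whether a regular array can have border rank $o(\sqrt R)$, and how large the ratio of rank to border rank can be for regular three-way arrays.

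## Appendix

### Proof of Lemma 1

(a) Write $B=\sum_ru_r\circ V_r$, where $u_r$ is the mode-$d$ factor. If some $V_r$ were a combination of the others, its term could be distributed among theirs, shortening the decomposition. So the $V_r$ are independent, and contracting $B$ with a dual basis returns the $u_r$.

(b) Only padding needs an argument. By (a), every shortest decomposition uses only the old coordinates. A tangent vector at the $r$th component is an old tangent vector plus, for each mode, a term $w_r\circ V_r$ with $w_r$ supported on new coordinates. These parts occupy disjoint blocks of the array, and $\sum_rw_r\circ V_r=0$ forces every $w_r=0$ by (a). ∎

### Proof of Lemma 2

The use of diagonalizability below is in the spirit of the Waring rank bound for monomials of Carlini, Catalisano and Geramita (2012).

Discard zero terms and translate the variables so that all $a_{rj}\ne0$. This changes only the constant term on the left. The right side becomes $U\prod_j(I+t_j\Lambda_j)V$, with diagonal $R\times R$ matrices $\Lambda_j$. Writing $\Lambda_S=\prod_{j\in S}\Lambda_j$, we obtain

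$$U\Lambda_jV=C_j,\qquad U\Lambda_SV=0\quad\text{for }|S|\ge2.$$

For $0\le j\le m$, let

$$\mathcal N_j=\{w:U\Lambda_Sw=0\text{ for every nonempty }S\subseteq\{j+1,\dots,m\}\}.$$

These spaces increase with $j$, and $\dim\mathcal N_m=R$.

Fix $j\ge1$ and put $\mathcal P=\mathcal N_j\cap\operatorname{im}\Lambda_j$ and $\mathcal Q=\mathcal N_j\cap\ker\Lambda_j$. Since $\Lambda_j$ is diagonal, its image and kernel meet only in zero. Hence $\dim\mathcal P+\dim\mathcal Q\le\dim\mathcal N_j$. The columns of $\Lambda_jV$ lie in $\mathcal P$, so

$$\dim(\mathcal P\cap\ker U)\le\dim\mathcal P-\operatorname{rank}C_j.$$

Finally, $\Lambda_j$ maps $\mathcal N_{j-1}$ into $\mathcal P\cap\ker U$, with kernel contained in $\mathcal Q$. Therefore $\dim\mathcal N_{j-1}\le\dim\mathcal N_j-\operatorname{rank}C_j$. Summing over $j$ proves the lemma. ∎

### Proof of Theorem 1

Put $c_{ij}=e_i+e_{m+j}$.

*Rank and uniqueness.* Merge the $s$-modes into one mode of size $2^m$. Then $B_m=\sum_jt_jC_j$, where the matrix $C_j=\sum_is_i\circ c_{ij}$ has rank $m$. By Lemma 2, the merged array has rank $m^2$. Hence so does $B_m$, and every shortest decomposition of $B_m$ remains shortest after merging.

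By Lemma 1(a), each merged factor $\prod_i(a_i+b_is_i)$ of such a decomposition lies in the span of $s_1,\dots,s_m$. It has degree one, so exactly one $b_i$ is nonzero. It has no constant term, so it is a multiple of $s_i$. Merging the $t$-modes instead shows that the product of the $t$-factors is a multiple of some $t_j$. Thus every component has the form $s_it_jc$. All $m^2$ monomials $s_it_j$ must occur, so each occurs once, with $c=c_{ij}$.

*Inequality (3).* A tangent vector has the form

$$\dot A_{ij}=s_it_j\,\dot c_{ij}+\sum_\mu\gamma_{ij,\mu}\,\mu\,c_{ij},$$

where $\mu$ ranges over the squarefree monomials obtained from $s_it_j$ by inserting or deleting one variable. Its squared norm is $\|\dot c_{ij}\|^2+2\sum_\mu\gamma_{ij,\mu}^2$.

In $\sum\dot A_{ij}$, the coefficient of $s_it_j$ is $\dot c_{ij}$. For a fixed $\mu$ of degree one or three, the contributing pairs $(i,j)$ all have the same $i$ or all have the same $j$. Each contributing $c_{ij}$ therefore has a unit entry where the others vanish. So the coefficient of $\mu$ has squared norm at least $\sum_{i,j}\gamma_{ij,\mu}^2$. This gives (3), and hence regularity.

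*Approximation.* We have

$$B_m=\sum_is_i\Big(\sum_jt_j\Big)e_i+\sum_jt_j\Big(\sum_is_i\Big)e_{m+j}.$$

We use the finite difference device of Beylkin and Mohlenkamp (2002). Choose $\omega_0,\dots,\omega_\alpha$ with $\sum_l\omega_l\,l^k=1_{\{k=1\}}$ for $0\le k\le\alpha$. Then

$$z\sum_{l=0}^\alpha\omega_l\prod_j(1+lt_j/z)=\sum_jt_j+O(z^{-\alpha}).$$

Substituting this and its analogue for $\sum_is_i$ gives $2m(\alpha+1)$ components of norm $O(z)$. ∎

### Proof of Theorem 2

Adjoining rank-one slices to encode a rank minimization problem is a device of Håstad (1990), developed further by Shitov (2019). We need a version that also preserves uniqueness. For $u\in\mathbb R^a\oplus\mathbb R^h$, call its last $h$ coordinates the *tail* $\bar u$.

**Lemma 3.** *Given positive integers $a,\nu$, put $\tau=\nu+2a$, $g=2\tau+3$, $h=g-a$ and $k=2g-a$. For every $K\in\mathbb R^{a\times a}$, there are $u_i,v_i\in\mathbb R^{a+h}$, $1\le i\le k$, such that:*

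*(i) $\sum_iu_iv_i^{\mathsf T}=K\oplus0$.*

*(ii) Any $h$ of the $\bar u_i$ are independent, as are any $h$ of the $\bar v_i$.*

*(iii) If $\gamma\in\mathbb C^k$ and $\sum_i\gamma_i\bar u_i\bar v_i^{\mathsf T}$ has rank $r\le\nu$, then $\gamma$ differs from some constant vector in exactly $r$ positions.*

*Proof.* Let $F$ be a real $g\times g$ matrix whose entries are algebraically independent over $\mathbb Q$. Put $U=[I,F]$ and $V=[-I,F^{-\mathsf T}]$. Then $UV^{\mathsf T}=0$. All square minors of $F$ are nonzero, so any $g$ columns of $U$ are independent. The same holds for $V$, since $F^{\mathsf T}V=[-F^{\mathsf T},I]$.

We claim that if $\gamma\in\mathbb C^{2g}$ and $Z=U\operatorname{diag}(\gamma)V^{\mathsf T}$ has rank at most $\tau$, then all but at most $\tau$ entries of $\gamma$ are equal.

The entries of $ZF$ are $(\gamma_{g+j}-\gamma_i)F_{ij}$. Matrices of rank at most $\tau$ form a variety over $\mathbb Q$ of dimension $g^2-(g-\tau)^2$. So the field generated by $\gamma$ and the entries of $ZF$ has transcendence degree at most $g^2-(g-\tau)^2+2g$. This field contains $F_{ij}$ whenever $\gamma_i\ne\gamma_{g+j}$. Hence at least $(g-\tau)^2-2g$ pairs $(i,j)$ have $\gamma_i=\gamma_{g+j}$.

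Let $\mu$ be the largest multiplicity of a value in $\gamma$. A value of multiplicity $f$ accounts for at most $f^2/4\le\mu f/4$ such pairs, so there are at most $\mu g/2$ in total. It follows that

$$\mu\ge\frac{2(\tau+3)^2}{2\tau+3}-4>\tau.$$

Subtracting the most frequent value from $\gamma$ preserves $Z$ and leaves $\sigma=2g-\mu$ nonzero entries. Sylvester's inequality gives

$$\operatorname{rank}Z\ge2\min(\sigma,g)-\sigma=\min(\sigma,\mu).$$

Thus $\sigma\le\tau$, as claimed.

Now let $u_i$ be column $a+i$ of $(K\oplus I_h)U$, and let $v_i$ be column $a+i$ of $V$. The first $a$ columns of $U$ and of $-V$ are $e_1,\dots,e_a$, which gives (i) and (ii).

For (iii), prefix $\gamma$ with $a$ zeros. The resulting $Z$ has the given tail matrix as its lower right block, so $\operatorname{rank}Z\le\nu+2a=\tau$. By the claim, $\gamma$ differs from a constant in at most $\tau\le h$ positions. By (i) and (ii), the number of these positions is the rank of the tail matrix. ∎

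*Construction.* Put $q=m(\alpha+1)$, $\nu=q+1$ and $a=\nu+q+2$. Let $\Delta=\operatorname{diag}(1,\dots,\nu)$. Let $N$ be the direct sum of $m$ nilpotent Jordan blocks of size $\alpha+1$. With diagonal blocks of sizes $\nu,q,2$, define

$$S_1=I\oplus0\oplus0,\qquad S_2=\Delta\oplus0\oplus0,$$

$$K_1=I\oplus(-I)\oplus0,\qquad K_2=\Delta\oplus0\oplus(-I),\qquad K_3=0\oplus N\oplus0.$$

Since $\operatorname{rank}N=m\alpha\ge2$,

$$\text{every nontrivial combination of }K_1,K_2,K_3\text{ has rank at least 2 on the last two blocks.} \tag{5}$$

Apply Lemma 3 to each $K_j$, placing the tails in three separate copies of $\mathbb R^h$. This gives three groups of rank-one matrices, $W_1,\dots,W_{3k}$ in all, of size $(a+3h)\times(a+3h)$. Regard $a\times a$ matrices as occupying the upper left *corner*. For the standard basis $e_1,\dots,e_{3k},f_1,f_2$ of $\mathbb R^{3k+2}$, set

$$B_0=\sum_iW_i\circ e_i+S_1\circ f_1+S_2\circ f_2=\sum_iW_i\circ e_i+\sum_{l=1}^\nu E_{ll}\circ(f_1+lf_2).$$

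Here $k=18q+31$, so the last expression has $R=3k+\nu=55q+94$ components. Write $\mathcal W=\operatorname{span}(W_i)$, $\mathcal D=\operatorname{span}(E_{ll}:l\le\nu)$ and $\mathcal L=\mathcal W+\mathcal D$.

*Matrices of small rank.* Suppose that $Z=H+\sum_i\gamma_iW_i$ has rank at most $\nu$, with $H$ supported in the corner. Apply (iii) to the three diagonal tail blocks of $Z$. It shows that $\gamma$ is a vector constant on each group, with values $\kappa_1,\kappa_2,\kappa_3$, plus a vector $\gamma'$ with at most $\nu$ nonzero entries per group. With $K=\sum_j\kappa_jK_j$, we obtain

$$Z=H+K+\sum_i\gamma_i'W_i,\qquad \operatorname{rank}Z=\operatorname{rank}(H+K)+|\operatorname{supp}\gamma'|. \tag{6}$$

The ranks add because, by (ii), the left factors indexed by $\operatorname{supp}\gamma'$ are independent modulo the corner coordinates, as are the right factors.

Take $H\in\mathcal D$ in (6) and use (5). The case $Z=0$ shows that the $W_i$ and $E_{ll}$ form a basis of $\mathcal L$. The case $\operatorname{rank}Z=1$ shows that their multiples are the only rank-one matrices in $\mathcal L$.

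*Rank and uniqueness.* Suppose $B_0=\sum_{r\le R'}Z_r\circ c_r$, with $R'\le R$ and each $Z_r$ of rank one. The span $\mathcal L'$ of the $Z_r$ contains $\mathcal W$, $S_1$ and $S_2$. Select at most $\nu$ of the $Z_r$ whose images span $\mathcal L'/\mathcal W$.

For each $\zeta\in\{1,2\}$, some combination $Z$ of the selected matrices is congruent to $H=S_1+\zeta S_2$ modulo $\mathcal W$. Its rank is at most $\nu$, so (6) applies, with

$$H+K=\{(1+\kappa_1)I+(\zeta+\kappa_2)\Delta\}\oplus(\kappa_3N-\kappa_1I)\oplus(-\kappa_2I).$$

If the first block vanished, the other two would be invertible, giving rank $q+2>\nu$. So the first block is nonzero and has rank at least $\nu-1$. Now (5) forces $K=0$. Since $H$ has rank $\nu$, also $\gamma'=0$. Thus $Z=H$.

Both $S_1$ and $S_2$ are therefore combinations of the selected matrices. As $S_1$ has rank $\nu$, exactly $\nu$ matrices were selected, and their factors lie in the first $\nu$ coordinates. After scaling, their factor matrices satisfy $UV^{\mathsf T}=I$ and $U\Lambda V^{\mathsf T}=\Delta$ for a diagonal $\Lambda$. The eigenvalues of $\Delta$ are distinct, so the selected matrices are multiples of the $E_{ll}$.

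Hence $\mathcal L'=\mathcal L$ and $R'=R$. The $Z_r$ form a basis of $\mathcal L$ consisting of rank-one matrices, so they are the $W_i$ and $E_{ll}$ up to scale and order. This also determines the $c_r$.

*Regularity.* Suppose

$$\sum_i(\dot W_i\circ e_i+W_i\circ\dot c_i)+\sum_l\{\dot E_l\circ(f_1+lf_2)+E_{ll}\circ\dot c_l'\}=0,$$

where $\dot W_i$ and $\dot E_l$ are tangent to the rank-one matrices at $W_i$ and $E_{ll}$.

The slice at $e_i$ gives $\dot W_i\in\mathcal L$. This matrix has rank at most two, so it has the form (6). It vanishes when we quotient the left and right spaces by the factors of $W_i$. By (ii), these quotient maps are injective on the spans of the corner coordinates and the other factors occurring in (6). Hence $\dot W_i$ is a multiple of $W_i$.

The last two slices show that $\sum_l\dot E_l$ and $\sum_ll\dot E_l$ lie in $\mathcal L$. Each $\dot E_l$ is supported on row and column $l$. Both sums therefore vanish on the diagonal tail blocks and on the last two diagonal blocks of the corner. By (iii) and (5), both lie in $\mathcal D$. An off-diagonal position receives contributions from at most two of the $\dot E_l$, and the weight vectors $(1,l)$ are pairwise independent. So each $\dot E_l$ is a multiple of $E_{ll}$.

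Independence of the $W_i$ and $E_{ll}$ now forces each of the $R$ tangent vectors to vanish.

*Approximation.* For $z\ge1$,

$$S_1=K_1-zK_3+\{0\oplus(I+zN)\oplus0\},\qquad S_2=K_2+(0\oplus0\oplus I).$$

By (i), the terms involving the $K_j$ can be absorbed into the third factors of the $W_i$, which then have norm $O(z)$. The inverse of each of the $m$ blocks of $I+zN$ has an entry $\pm z^\alpha$, so each block has a singular value at most $z^{-\alpha}$. Delete these $m$ terms from the singular value decomposition. There remain $3k+(q-m)+2=R-m+1$ components of norm $O(z)$, with error $O(z^{-\alpha})$. ∎

### Likelihood Expansions

Let $\mathcal I=E[b''(\langle B_0,X\rangle)(\mathrm{vec}\,X)(\mathrm{vec}\,X)^{\mathsf T}]$. This matrix is positive definite and defines an inner product $\langle\cdot,\cdot\rangle_{\mathcal I}$ on arrays. Let $\Pi_{\mathcal T}$ denote the corresponding projection onto a subspace $\mathcal T$.

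Put $\Gamma_n(B)=\ell_n(B)-\ell_n(B_0)$ and $G_n=n^{-1/2}\mathcal I^{-1}\nabla\ell_n(B_0)$. The central limit theorem gives $G_n\Rightarrow G\sim N(0,\mathcal I^{-1})$. Since $X$ is bounded, Taylor's formula and the law of large numbers give

$$\Gamma_n(B_0+H/\sqrt n)=\langle G_n,H\rangle_{\mathcal I}-\tfrac12\|H\|_{\mathcal I}^2+o_P(1), \tag{7}$$

uniformly for bounded $H$.

For some $c>0$, with probability tending to one, $-\nabla^2\ell_n\succeq2cnI$ on the unit ball about $B_0$. On this event, concavity along rays gives, for every $B$ and with $\delta=\|B-B_0\|$,

$$\Gamma_n(B)\le\|\nabla\ell_n(B_0)\|\,\delta-cn\min(\delta,\delta^2). \tag{8}$$

As $\|\nabla\ell_n(B_0)\|=O_P(\sqrt n)$, it follows that $\sup_B\Gamma_n(B)=O_P(1)$.

**Lemma 4.** *Let $B_0$ be identifiable. Suppose a subspace $\mathcal T$ satisfies*

$$\operatorname{dist}(B(\theta)-B_0,\mathcal T)=o(\|B(\theta)-B_0\|)\qquad\text{as }\theta\to\theta_0.$$

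*Then, for every finite $M$,*

$$2\max_{\|\theta\|\le M}\Gamma_n(B(\theta))\le\|\Pi_{\mathcal T}G_n\|_{\mathcal I}^2+o_P(1).$$

*For regular $B_0$, one may take $\mathcal T$ to be the sum of the tangent spaces.*

*Proof.* We may assume $M\ge\|\theta_0\|$. A maximizer $\tilde\theta_n$ over this compact set has $\Gamma_n\ge0$. By (8), $H_n=\sqrt n\{B(\tilde\theta_n)-B_0\}=O_P(1)$. Compactness and identifiability give $d(\tilde\theta_n,\theta_0)=o_P(1)$. Hence $\operatorname{dist}(H_n,\mathcal T)=o_P(1)$, and (7) gives the bound. For regular $B_0$, the map $\theta\mapsto B(\theta)$ is a smooth immersion at $\theta_0$, which implies the hypothesis. ∎

### Proof of Proposition 1

The cubic equation below follows the analysis of $5\times3\times3$ arrays by ten Berge (2004).

The five slices are independent and have rank one. So the rank is five, and the matrices in any five-term decomposition span the slice space. A matrix in that space agrees off the diagonal with some $\xi\mathbf 1\mathbf 1^{\mathsf T}+\zeta uv^{\mathsf T}$. If it has rank one, its entries satisfy $z_{12}z_{23}z_{31}=z_{21}z_{32}z_{13}$. Thus

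$$0=(\xi+3\zeta)(\xi+8\zeta)(\xi+6\zeta)-(\xi+4\zeta)^2(\xi+9\zeta)=2\xi\zeta^2.$$

A $3\times3$ rank-one matrix whose off-diagonal entries are all nonzero is determined by those entries. So the only rank-one matrices in the slice space are multiples of the five slices. This proves identifiability.

For $w=(0,4,6)^{\mathsf T}$ and $w'=(0,3,4)^{\mathsf T}$,

$$uv^{\mathsf T}=w\mathbf 1^{\mathsf T}+\mathbf 1w'^{\mathsf T}+\operatorname{diag}(2,-1,2).$$

Let $H=e_4\circ\mathbf 1\circ e_5$, and pad left factors with a zero. For every real $\gamma$, the fifth slice of $B_0+\gamma H$ is the limit, as $z\to\infty$, of

$$z\{\mathbf 1+(w+\gamma e_4)/z\}(\mathbf 1+w'/z)^{\mathsf T}-z\mathbf 1\mathbf 1^{\mathsf T}+\operatorname{diag}(2,-1,2).$$

This uses only one rank-one matrix besides the first four slices. Hence $B_0+\gamma H$ has border rank at most five. By continuity and (7),

$$2\sup_\theta\Gamma_n(B(\theta))\ge\|\Pi_{\mathbb RH}G_n\|_{\mathcal I}^2+o_P(1).$$

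Let $\mathcal V$ be the span of the five products of the second and third factors of $\theta_0$. Let $\mathcal T$ consist of the arrays whose fourth mode-1 slice lies in $\mathcal V$. That slice of $B(\theta)-B_0$ lies in the corresponding span for $\theta$, which tends to $\mathcal V$ as $\theta\to\theta_0$. So Lemma 4 applies.

Every matrix in $\mathcal V$ has fifth column proportional to $v$, so $H\notin\mathcal T$. Consequently,

$$\pi\ge\Pr\{\|\Pi_{\mathbb RH}G\|_{\mathcal I}>\|\Pi_{\mathcal T}G\|_{\mathcal I}\}>0, \tag{9}$$

because the inequality in braces defines an open set containing $H$. ∎

### Proof of Theorem 3

Take $z=(\sqrt n\log n)^{1/\alpha}$. There are $R-1$ components of norm $O(z)$ whose sum is $B_0+o(n^{-1/2})$. Since $z\log n=o(n^{1/\alpha})$ and $\lambda/D<1$, a parameter of norm $O_P(z\log n)$ is feasible with probability tending to one and has $\rho_nP(\theta)=o_P(1)$. The penalty is nonnegative. It thus suffices to find such a parameter whose likelihood exceeds the bound of Lemma 4, with $\mathcal T$ the sum of the tangent spaces.

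(1) Outer products span the space of arrays, so some outer product $H$ lies outside $\mathcal T$. Use $n^{-1/2}\Pi_{\mathbb RH}G_n$ as the last component. Then (7) gives (9).

(2) Fix a large integer $j$. Add a set $I_1$ of $R^2j$ coordinates to mode 1. Add disjoint sets $J_0$ and $J_1$, of sizes $R-1$ and $j$, to mode 2. The padded array is regular, and

$$\|\Pi_{\mathcal T}G_n\|_{\mathcal I}^2\Rightarrow\chi^2_{p_e},\qquad p_e=(R^3+R)j+O(1), \tag{10}$$

where the $O(1)$ term does not depend on $j$.

The true predictor involves only the old entries of $X$. So $\mathcal I$ is block diagonal between old and new entries, and equals $\omega I$ on the new ones, where $\omega=E\,b''(\langle B_0,X\rangle)$. The new entries of $\sqrt\omega\,G$ are therefore independent standard normal.

Write the approximating components as $u_r\circ v_r\circ C_r$, $r<R$, where $\|v_r\|=\|C_r\|=1$ and $\|u_r\|=O(z)$. Add to $v_r$ the $r$th coordinate vector of $J_0$, multiplied by $z^{-\alpha-1}$. The approximation error remains $O(z^{-\alpha})=o(n^{-1/2})$. The arrays $V_r=v_r\circ C_r$ now satisfy

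$$\Big\|\sum_r\gamma_rV_r\Big\|\ge z^{-\alpha-1}\|\gamma\|.$$

The deterministic space $\mathcal U_n=\mathbb R^{I_1}\otimes\operatorname{span}(V_r)$ thus has dimension $(R-1)R^2j$. For any $H\in\mathcal U_n$, we can add $H/\sqrt n$ to the sum by changing each $u_r$ by at most $\|H\|z^{\alpha+1}/\sqrt n=\|H\|z\log n$.

Do this with $H=\Pi_{\mathcal U_n}G_n$. As the last component use $H'/\sqrt n$, where $H'$ is the best rank-one approximation to the matrix block of $G_n$ indexed by $I_1\times J_1\times\{1\}\times\cdots\times\{1\}$. The arrays $H$ and $H'$ have disjoint supports. By (7), the resulting parameter has

$$2\Gamma_n=\omega\|H\|^2+\omega\|H'\|^2+o_P(1)\ \Rightarrow\ \chi^2_{(R-1)R^2j}+\sigma_1^2. \tag{11}$$

Here $\sigma_1$ is the largest singular value of an independent $R^2j\times j$ standard Gaussian matrix. To verify the limit, pass to subsequences along which $\mathcal U_n$ converges; the limiting law is the same on all of them.

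As $j\to\infty$, $\sigma_1^2/j\to(R+1)^2$ in probability (Geman, 1980). After division by $j$, the limit in (11) therefore tends to $R^3+2R+1$, while that in (10) tends to $R^3+R$. For large $j$, they lie on opposite sides of $(R^3+2R)j$, each with probability at least $1-\varepsilon/2$. Hence $\pi\ge1-\varepsilon$. ∎

### Proof of Proposition 2

Let $r_0$ be the border rank. For all $r\ge r_0$, the supremum of $\Gamma_n$ over arrays of rank at most $r$ lies between $0$ and $\sup_B\Gamma_n(B)=O_P(1)$. The $\log n$ term therefore favors $r_0$ among these ranks. For $r<r_0$, such arrays are at positive distance from $B_0$. By (8), their supremum is at most $-c'n$ with probability tending to one, for some $c'>0$. ∎

### Proof of Theorem 4

*Necessity.* If (4) fails, there is an integer $\alpha$ with $L_n\ge n^{1/\alpha}$ infinitely often. Take the array of Theorem 2 with this $\alpha$ and $m=2$. Extend it to order $D$ by Lemma 1, and apply Theorem 3(2).

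*Sufficiency.* Assume (4). For large $n$, $\theta_0$ is feasible, and either $M_n<\infty$ or $\rho_n>0$. Since $\ell_n$ is continuous and bounded above, a maximizer exists. Every maximizer $\hat\theta$ satisfies

$$\Gamma_n(B(\hat\theta))\ge\rho_n\{P(\hat\theta)-P(\theta_0)\}.$$

Together with (8) and $\rho_n=o(n)$, this gives, uniformly over maximizers,

$$\|B(\hat\theta)-B_0\|=O_P\big(\sqrt{(1+\rho_n)/n}\big),\qquad \rho_nP(\hat\theta)\le\rho_nP(\theta_0)+O_P(1).$$

Along indices with $\rho_n\ge1$, we have $\|\hat\theta\|=O_P(1)$ and $B(\hat\theta)\to B_0$ in probability. Compactness and identifiability then give consistency.

Along indices with $\rho_n<1$, we have

$$\|B(\hat\theta)-B_0\|=O_P(n^{-1/2}),\qquad \|\hat\theta\|=O_P(L_n^{D/\lambda}).$$

Fix $\delta>0$ and define, for large $M$,

$$\psi(M)=\min\{\|B(\theta)-B_0\|:\|\theta\|\le M,\ d(\theta,\theta_0)\ge\delta\}.$$

This function is positive by compactness and identifiability, and semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on a half-line is eventually bounded by a power of its argument (Bochnak, Coste and Roy, 1998, Proposition 2.6.1). Applied to $1/\psi$, this gives $\psi(M)\ge M^{-\kappa}$ for some $\kappa>0$ and all large $M$.

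By (4), $\|\hat\theta\|\le n^{1/(4\kappa)}$ with probability tending to one. On this event, $d(\hat\theta,\theta_0)\ge\delta$ implies $\|B(\hat\theta)-B_0\|\ge n^{-1/4}$, whose probability tends to zero. ∎
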